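# LQG online learning by orthogonality

Claude

*Autonomous unpublished manuscript*

## Abstract

Gnecco, Bemporad, Gori, and Sanguineti solved in closed form a problem of online learning from supervised examples in which large updates are penalized. A short, self-contained proof of their result is given here. It rests on one linear identity: along the proposed solution, the gradient of the cost is an estimation error plus a martingale increment, and is therefore orthogonal to every causal perturbation. Neither dynamic programming nor completion of squares is used. The infinite-horizon and convergence results are obtained by comparing the posterior mean with a sample average, with no asymptotic analysis of a Riccati equation. The same comparison removes the Gaussian assumption from the infinite-horizon solution and improves the original bound on the mean-square error from $O(k^{-1/2})$ to $O(k^{-1})$.

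## 1. Introduction

An online learning rule can be derived as the exact solution of an optimal control problem, in which the current estimate is the state and its update is the control. For linear regression with quadratically penalized updates, this was done in [9], after the preliminary work [8].

### 1.1 The learning model and its known solution

The problem studied in [9] is a Linear Quadratic Gaussian (LQG) problem whose cost and measurement matrices are random, because they are built from the input examples. The main theorem there [9, Propositions 1 and 2] states that the optimal estimate moves at each stage part of the way towards the Kalman Filter (KF) estimate. The step is determined by an Average Riccati Equation (ARE), and the filter by a Stochastic Riccati Equation (SRE). Over an infinite horizon, a stationary rule is optimal and both estimates converge in mean square [9, Propositions 4–6].

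We prove all these statements under the original assumptions or weaker ones. We use only elementary properties of conditional expectations, symmetric matrices, and Gaussian vectors, and no result of [9].

### 1.2 Relationships with other techniques

The proof in [9] adapts the dynamic-programming treatment in [4]. The standard elementary alternative for LQG problems is completion of squares followed by an orthogonal decomposition; see [2, Chapter 8], [7], and [1].

We check the first-order optimality condition instead. This principle is classical. It is the Euler-equation method for models with quadratic adjustment costs (see, e.g., [11]), and Bank, Soner, and Voß [3] use it for scalar tracking in continuous time. Their work is the closest to ours in method. The tracking of an observed martingale under quadratic switching costs is studied in [5].

Our verification of the filter is a form of Kalman's orthogonality argument [10], included for completeness. Deducing the consistency of a posterior mean from the existence of some consistent estimator is an idea going back to Doob [6]. The estimator that we use for this purpose is the usual projection estimator for a known input distribution (see, e.g., [13]).

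We claim none of these principles as new. The contribution is to reduce the results of [9] to the identity (21) and to a comparison with a sample average.

### 1.3 Organization of the paper

Section 2 summarizes the argument. Sections 3 and 4 state the solutions for finite and infinite horizons, and Section 5 the convergence results. Section 6 compares the proof with the alternatives, Section 7 gives two extensions, and Section 8 concludes. The propositions are proved in the Appendix.

## 2. Overview of the main results

- *Finite horizon* (Proposition 1). We substitute the proposed updates into the gradient of the cost. The ARE says exactly that the learner's own estimate cancels. What remains has zero conditional mean, which gives both optimality and uniqueness.

- *Gaussian case* (Proposition 2). The SRE and the gain formula say that the filter's error is uncorrelated with the observed labels.

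- *Infinite horizon and convergence* (Propositions 3–5). The posterior mean is at least as accurate as a sample average, and each update contracts towards the posterior mean. Hence the per-stage cost vanishes in the limit. The average cost is then $0$, which no rule can improve.

## 3. The basic case: finite horizon and linear model

A prime denotes transposition, $|\cdot|$ is the Euclidean norm, and $M\succeq0$ means that $M$ is symmetric and positive-semidefinite.

### 3.1 Problem formulation

**Assumption 1 (Data)** The example $(x_k,y_k)\in\mathbb R^d\times\mathbb R$ revealed at time $k=0,1,\dots$ satisfies
$$y_k=w'x_k+\varepsilon_k, \tag{1}$$
where the random vector $w$ is not observed.

**Assumption 2 (Random variables)** The variables $w,x_0,\varepsilon_0,x_1,\varepsilon_1,\dots$ are independent, centered, and square-integrable, with $\mathbb E\{\varepsilon_k^2\}=\sigma_\varepsilon^2$.

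We write $\Sigma_w:=\mathbb E\{ww'\}$, $Q_k:=x_kx_k'$, and $\overline Q_k:=\mathbb E\{Q_k\}$. These matrices may be singular, and $\overline Q_k$ may vary with $k$. The finiteness of $\Sigma_w$ is implicit in [9]; item *a)* of Section 7 shows that it costs no generality.

**Assumption 3 (Learning machine)** The estimates of $w$ are
$$\hat w_0:=0,\qquad \hat w_{k+1}=\hat w_k+u_k. \tag{2}$$

**Assumption 4 (Causality)** Each update $u_k$ is a measurable function of the information vector $I_k$, which lists the examples up to time $k$ and the updates before time $k$.

**Definition 1 (Finite-horizon learning functional)** For $N\ge1$, $\gamma>0$, and $e_k:=\hat w_k-w$, let
$$J^N_\gamma(u):=\mathbb E\Big\{\sum_{k=0}^{N}(e_k'x_k)^2+\gamma\sum_{k=0}^{N-1}|u_k|^2\Big\}. \tag{3}$$

**Problem $\mathrm{OLL}^N_\gamma$ (On-Line Learning, finite horizon)** Minimize (3) over the updates allowed by Assumption 4.

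Past updates are functions of past examples. So, for every updating rule, $I_k$ generates the $\sigma$-algebra $\mathcal F_k:=\sigma(x_0,y_0,\dots,x_k,y_k)$, as does the equivalent vector $\tilde I_k$ used in [9]. With $\mathcal F_{-1}$ trivial, we set
$$\hat w^\dagger_k:=\mathbb E\{w\mid\mathcal F_k\},\qquad e_k^\dagger:=\hat w_k^\dagger-w .$$
Moreover, $e_k$ is a function of $w$ and of the examples before time $k$. It is therefore independent of $x_k$, and
$$J^N_\gamma(u)=\mathbb E\Big\{\sum_{k=0}^{N}e_k'\overline Q_ke_k+\gamma\sum_{k=0}^{N-1}|u_k|^2\Big\}. \tag{4}$$

### 3.2 Solution of the finite-horizon problem

The superscript $\circ$ marks the quantities generated by the rule below.

**Proposition 1 (Optimal updates and ARE)** *Under Assumptions 1–4, Problem $\mathrm{OLL}^N_\gamma$ has the almost surely unique solution*
$$u_k^\circ=L_k\,\mathbb E\{e_k^\circ\mid I_k\}=L_k(\hat w_k^\circ-\hat w_k^\dagger),\qquad k=0,\dots,N-1, \tag{5}$$
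*where $K_N:=Q_N$, $\overline K_N:=\overline Q_N$ and, for $k=N-1,\dots,0$,*
$$L_k:=-(\overline K_{k+1}+\gamma I)^{-1}\overline K_{k+1},\qquad F_k:=\overline K_{k+1}(\overline K_{k+1}+\gamma I)^{-1}\overline K_{k+1}, \tag{6}$$
$$K_k:=\overline K_{k+1}-F_k+Q_k,\qquad \overline K_k:=\mathbb E\{K_k\}=\overline K_{k+1}-F_k+\overline Q_k. \tag{7}$$
*One has $K_k,F_k,\overline K_k\succeq0$. For any admissible updates $u$, with $\delta_k:=\hat w_k-\hat w_k^\circ$,*
$$J^N_\gamma(u)=J^N_\gamma(u^\circ)+\sum_{k=1}^N\mathbb E\big\{\delta_k'\overline Q_k\delta_k+\gamma|u_{k-1}-u_{k-1}^\circ|^2\big\}. \tag{8}$$

The recursion for $\overline K_k$ in (7) is the ARE. The next assumption serves only to compute $\hat w^\dagger_k$.

**Assumption 5 (Gaussian case)** The vector $w$ and the noises $\varepsilon_k$ are Gaussian, with $\sigma_\varepsilon^2>0$.

Positivity of $\sigma_\varepsilon^2$ is also needed in [9], whose gain formula divides by it.

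**Proposition 2 (Optimal estimates and SRE)** *Under Assumptions 1–5, the optimal estimates are generated from $\hat w_0^\circ=\hat w^\dagger_{-1}=0$ and $\Sigma_{-1}:=\Sigma_w$ by*
$$\hat w^\circ_{k+1}=\hat w_k^\circ+L_k(\hat w_k^\circ-\hat w_k^\dagger), \tag{9}$$
$$\hat w_k^\dagger=\hat w^\dagger_{k-1}+H_k(y_k-x_k'\hat w^\dagger_{k-1}),\qquad H_k:=\sigma_\varepsilon^{-2}\,\Sigma_kx_k, \tag{10}$$
$$\Sigma_k:=\Sigma_{k-1}-\frac{\Sigma_{k-1}x_kx_k'\Sigma_{k-1}}{x_k'\Sigma_{k-1}x_k+\sigma_\varepsilon^2}. \tag{11}$$
*The solution $\Sigma_k$ of the SRE (11) is the conditional covariance matrix of $w$, and hence of $e_k$, given $I_k$.*

## 4. Learning over an infinite horizon

**Assumption 6 (Identically distributed inputs)** The inputs share one distribution, with bounded support and positive-definite covariance matrix $\overline Q$.

**Definition 2 (Average learning functional)** For $\gamma>0$, let
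$$J^\infty_\gamma(u):=\liminf_{N\to+\infty}\frac1N\sum_{k=0}^{N-1}\mathbb E\big\{(e_k'x_k)^2+\gamma|u_k|^2\big\}. \tag{12}$$

**Problem $\mathrm{OLL}^\infty_\gamma$ (On-Line Learning, infinite horizon)** Minimize (12) over the updates allowed by Assumption 4.

The stationary ARE reads $\overline K(\overline K+\gamma I)^{-1}\overline K=\overline Q$. The map $t\mapsto t^2/(t+\gamma)$ is a bijection of $[0,+\infty)$. Hence, by the spectral theorem, the equation has exactly one solution $\overline K\succeq0$, namely (cf. [9, Remark 10])
$$\overline K=\tfrac12\Big(\overline Q+\big(\overline Q^{\,2}+4\gamma\overline Q\big)^{1/2}\Big). \tag{13}$$
Let $L:=-(\overline K+\gamma I)^{-1}\overline K$. As $\overline K$ is positive-definite, $L$ is symmetric with eigenvalues in $(-1,0)$. In the operator norm, $\|L\|<1$ and $\rho:=\|I+L\|<1$.

**Proposition 3 (Stationary optimal updates)** *Under Assumptions 1–4 and 6, the updates*
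$$u_k^\circ=L\,\mathbb E\{e_k^\circ\mid I_k\}=L(\hat w_k^\circ-\hat w_k^\dagger),\qquad k=0,1,\dots, \tag{14}$$
*solve Problem $\mathrm{OLL}^\infty_\gamma$, and $J_\gamma^\infty(u^\circ)=0$.*

## 5. Convergence of the estimates in mean square

In this section $\hat w_k^\circ$ is the sequence generated by (14); its optimality is not used. Let $\mathrm{MSE}_k^\dagger:=\mathbb E\{|e_k^\dagger|^2\}$ and $\mathrm{MSE}_k^\circ:=\mathbb E\{|e_k^\circ|^2\}$. Choose $c_1$ such that $x_k'\Sigma_wx_k\le c_1$ almost surely, and put
$$c:=(c_1+\sigma_\varepsilon^2)\,\mathrm{Tr}\{\overline Q^{\,-1}\}.$$

**Proposition 4 (Error of the posterior mean)** *Under Assumptions 1, 2, and 6, for every $k\ge0$,*
$$\mathrm{MSE}_k^\dagger\le\frac{c}{k+1}. \tag{15}$$

**Proposition 5 (Error of the OLL estimate)** *Under Assumptions 1–4 and 6,*
$$\mathrm{MSE}^\circ_{k+1}\le\rho^2\,\mathrm{MSE}_k^\circ+(1-\rho^2)\,\mathrm{MSE}_k^\dagger\qquad(k\ge0), \tag{16}$$
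$$\mathrm{MSE}_k^\circ\le\rho^{2k}\,\mathrm{Tr}\{\Sigma_w\}+\frac{c}{(1-\rho^2)\,k}\qquad(k\ge1). \tag{17}$$

**Remark 1** The other assertions of [9, Propositions 5 and 6] follow at once when Assumption 5 also holds.

(i) Proposition 2 gives $\mathrm{MSE}_k^\dagger=\mathrm{Tr}\{\mathbb E\{\Sigma_k\}\}$. In particular, $\mathbb E\{\Sigma_k\}\to0$.

(ii) Since $\mathcal F_0\subseteq\mathcal F_k$, one has $\mathrm{MSE}_k^\dagger\le\mathrm{MSE}_0^\dagger$. Multiply this by (15) and use $\mathrm{Tr}\{\overline Q^{\,-1}\}\le d/\lambda_{\min}(\overline Q)$. The result is the bound [9, (47)], with the same constant:
$$\mathrm{MSE}_k^\dagger\le\sqrt{\frac{(c_1+\sigma_\varepsilon^2)\,d\,\mathrm{Tr}\{\mathbb E\{\Sigma_0\}\}}{k\,\lambda_{\min}(\overline Q)}}\qquad(k\ge1).$$

(iii) If $|x_k|\le R$ almost surely, then $\mathbb E\{|H_k|\}\le\sigma_\varepsilon^{-2}R\,\mathrm{MSE}_k^\dagger$. So $H_k\to0$ in mean and in probability.

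(iv) One has $e^\circ_{k+1}=(I+L)e_k^\circ-Le_k^\dagger$, and likewise with $L_k$ over a finite horizon. Hence $e_k^\circ$ is centered, and $\mathrm{MSE}^\circ_k$ is the trace of its covariance matrix. The triangle inequality in $L^2$ for this recursion, once squared, is [9, Proposition 6 (ii)].

## 6. Comparisons with other proof techniques

### 6.1 Dynamic programming

Table 1 lists what each step requires in [9] and here.

| Step | Proof in [9] (its equation numbers) | Present proof |
|---|---|---|
| Finite horizon | Bellman equations; a cited lemma on the independence of estimation errors from controls; a lemma on conditional covariances; (89)–(106) | One linear identity |
| Filter | Cited KF recursion and a change of variables; (107)–(111) | One induction |
| Convergence of $\hat w_k^\dagger$ | Asymptotics of the SRE, through Weyl's and trace inequalities; (113)–(124), (136)–(147) | Variance of a sample average |
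| Convergence of $\hat w_k^\circ$ | Cross-covariance bounds and an auxiliary matrix sequence; (150)–(175) | Pythagoras' theorem |
| Infinite horizon | Cited convergence theorem for the ARE; limits of optimal costs; (125)–(135) | The per-stage cost tends to $0$ |

Table 1: Ingredients of the two proofs.

Although [9, Proposition 1] is stated without the Gaussian assumption, its proof uses the SRE for the conditional covariance (see [9, Lemma 1]). The Bellman equations are also justified there in the Gaussian case [9, Remark 6]. The present proof covers the non-Gaussian statement directly.

### 6.2 Completion of squares and variational methods

The shortest alternative known to us is to apply the method of [1, 2] to (4). One establishes an identity between quadratic forms at each stage and telescopes it. One then splits each square into an estimated part and an error part, and checks that the latter does not depend on the updates. This is already much shorter than dynamic programming. It also gives the optimal cost, which is not part of the statement.

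Here those steps are replaced by a linear identity, checked along a single trajectory. No quadratic form in $\overline K_k$ and no error covariance appears in the proof of Proposition 1. Of a competing rule we use only that its estimate at time $k$ is known at time $k-1$.

For a general target, the variational method of [3] leads to a forward-backward stochastic equation that must then be solved. Here the target $\hat w_k^\dagger$ is a martingale, and the first-order condition can be read off from (21).

Neither alternative gives the convergence of the estimates, which, together with the infinite horizon, takes up most of the proof in [9].

### 6.3 Analyses of ridge regression

In the Gaussian case $\hat w_k^\dagger$ is a generalized ridge estimator, and rates of order $1/k$ for ridge regression are well known. Even the elementary analysis in [12] uses exchangeability, matrix perturbation, and operator convexity to control the inverse of a random matrix. It obtains finer bounds, valid for a fixed $w$. The statements of [9] average over $w$, so the optimality of the posterior mean lets us avoid random inverses altogether.

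## 7. Extensions

*a)* **Parameter vectors without second moments.** The proof of Proposition 1 uses only (4), and applies to any square-integrable target and any increasing family $(\mathcal F_k)$. Suppose that $w$ is merely integrable and that some rule has finite cost (otherwise there is nothing to minimize). Formula (4) still holds, since its terms are nonnegative. It shows that $\overline Q_k^{1/2}w$ is square-integrable for every $k\le N$. So is $Pw$, where $P$ is the orthogonal projection onto the sum of the ranges of $\overline Q_0,\dots,\overline Q_N$.

By backward induction, $\overline K_k$ and $L_k$ vanish on the kernel of $P$. Replacing the target $w$ by $Pw$, with the same $\mathcal F_k$, therefore changes neither (4) nor (5), and Proposition 1 remains valid.

*b)* **A criterion that singles out the stationary gain.** Many rules minimize (12). However, under the assumptions of Proposition 3, the rule (14) eventually has a strictly smaller total cost than any other given rule, because
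$$\liminf_{N\to+\infty}\big[J^N_\gamma(u)-J^N_\gamma(u^\circ)\big]\ \ge\ \gamma\sum_{k=0}^{\infty}\mathbb E\{|u_k-u_k^\circ|^2\}. \tag{18}$$
To see this, note that (21) holds for all $k\ge1$ with the stationary matrices. As $u_N^\circ$ is no longer $0$, the expansion (22) gains the term $2\gamma\,\mathbb E\{\delta_N'u_N^\circ\}$. Now
$$\delta_N'\overline Q\delta_N+2\gamma\,\delta_N'u_N^\circ\ge-\gamma^2|u_N^\circ|^2/\lambda_{\min}(\overline Q),$$
and $\mathbb E\{|u_N^\circ|^2\}\to0$ by the proof of Proposition 3. This gives (18).

## 8. Discussion

Two features of the model account for the short proof. First, the updates do not influence the examples, so the problem is one of least squares over a fixed linear space of causal estimates. Second, the parameter is constant, so its posterior mean is a martingale and a sample average already recovers it. The first feature is lost in active learning, where the machine chooses its inputs, and our argument does not cover that case. The kernel representations and the comparisons with other algorithms in [9] build on the solution proved here and have not been revisited.

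## Appendix: proofs

**Proof of Proposition 1**

Put $L_N:=0$ and $u_N^\circ:=0$. If $\overline K_{k+1}\succeq0$, then $-L_k\succeq0$ and $F_k\succeq0$, since both are nonnegative functions of $\overline K_{k+1}$. Also, (6) gives
$$\overline K_{k+1}-F_k=\overline K_{k+1}(I+L_k)=-\gamma L_k. \tag{19}$$
So $K_k=Q_k-\gamma L_k\succeq0$, and all the positivity claims follow by backward induction.

By (2) and (5), $(I+L_{k-1})(\hat w^\circ_{k-1}-\hat w^\dagger_{k-1})=\hat w_k^\circ-\hat w^\dagger_{k-1}$. Hence (19) turns the ARE and the rule (5) into
$$\overline K_k=\overline Q_k-\gamma L_k,\qquad \gamma u^\circ_{k-1}=-\overline K_k(\hat w_k^\circ-\hat w^\dagger_{k-1}),\qquad k=1,\dots,N. \tag{20}$$
Let $g_k:=\overline Q_ke_k^\circ+\gamma u^\circ_{k-1}-\gamma u_k^\circ$, which is half the gradient with respect to $\hat w_k$ of the sum in (4). By (20) and (5),
$$\begin{aligned}
g_k&=\overline Q_k(\hat w_k^\circ-w)-(\overline Q_k-\gamma L_k)(\hat w_k^\circ-\hat w^\dagger_{k-1})-\gamma L_k(\hat w_k^\circ-\hat w_k^\dagger)\\
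&=\overline Q_k(\hat w^\dagger_{k-1}-w)+\gamma L_k(\hat w_k^\dagger-\hat w^\dagger_{k-1}).
\end{aligned} \tag{21}$$
Both $w$ and $\hat w_k^\dagger$ have conditional mean $\hat w^\dagger_{k-1}$ given $\mathcal F_{k-1}$. Therefore $\mathbb E\{g_k\mid\mathcal F_{k-1}\}=0$.

The updates $u^\circ$ are admissible and square-integrable. Let $u$ be any admissible updates. We may assume them square-integrable, since otherwise both sides of (8) are infinite. We have $e_k=e_k^\circ+\delta_k$, $u_k=u_k^\circ+\delta_{k+1}-\delta_k$, and $\delta_0=0$. Expanding (4) gives
$$J^N_\gamma(u)-J^N_\gamma(u^\circ)=\sum_{k=1}^N\mathbb E\big\{\delta_k'\overline Q_k\delta_k+\gamma|u_{k-1}-u^\circ_{k-1}|^2+2\,\delta_k'g_k\big\}. \tag{22}$$
As $\delta_k$ is $\mathcal F_{k-1}$-measurable, $\mathbb E\{\delta_k'g_k\}=0$. This proves (8), and with it optimality and uniqueness. ■

**Proof of Proposition 2**

Formula (9) restates (5). For the rest, condition throughout on all the inputs. This makes $x_k$, $\Sigma_k$, and $H_k$ deterministic and leaves the joint law of $w$ and the noises unchanged.

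Let $m_k$ be the sequence produced by the recursion (10) from $m_{-1}=0$, and let $r_k:=w-m_k$. We show by induction that
$$\mathbb E\{r_kw'\}=\Sigma_k,\qquad \mathbb E\{r_ky_j\}=0\quad(0\le j\le k). \tag{23}$$
Since $m_k$ is linear in $y_0,\dots,y_k$, (23) implies $\Sigma_k=\mathbb E\{r_kr_k'\}\succeq0$. In particular, the next denominator in (11) is positive.

The case $k=-1$ is the definition of $\Sigma_w$. For $k\ge0$, multiplying (11) by $x_k$ gives $H_k=\Sigma_{k-1}x_k/(x_k'\Sigma_{k-1}x_k+\sigma_\varepsilon^2)$. Thus (11) and (10) become
$$\Sigma_k=(I-H_kx_k')\Sigma_{k-1},\qquad r_k=(I-H_kx_k')r_{k-1}-H_k\varepsilon_k .$$
The noise $\varepsilon_k$ is independent of $(w,y_0,\dots,y_{k-1})$. So the induction hypothesis yields the first part of (23), and the second for $j<k$. For $j=k$,
$$\mathbb E\{r_ky_k\}=\mathbb E\{r_kw'\}x_k+\mathbb E\{r_k\varepsilon_k\}=\Sigma_kx_k-\sigma_\varepsilon^2H_k=0 .$$

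The centered vectors $r_k$ and $(y_0,\dots,y_k)$ are jointly Gaussian and uncorrelated, hence independent. Given the inputs and these labels, $w=m_k+r_k$ therefore has law $\mathcal N(m_k,\Sigma_k)$. Both parameters are $\mathcal F_k$-measurable, so this is also the law of $w$ given $\mathcal F_k$. ■

Propositions 4 and 5 come next, since Proposition 3 follows from them.

**Proof of Proposition 4**

Given $w$, the vectors $z_j:=\overline Q^{\,-1}x_jy_j$ are independent with mean $w$. Hence the differences $z_j-w$ are orthogonal in $L^2$, and
$$\mathbb E\{|z_j-w|^2\}\le\mathbb E\{|z_j|^2\}=\mathbb E\big\{|\overline Q^{\,-1}x_j|^2\,(x_j'\Sigma_wx_j+\sigma_\varepsilon^2)\big\}\le c .$$
So the average of $z_0,\dots,z_k$ estimates $w$ with mean-square error at most $c/(k+1)$. This average is $\mathcal F_k$-measurable, and $\hat w_k^\dagger$ has the least mean-square error among all such estimates. ■

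**Proof of Proposition 5**

Let $v_k:=\hat w_k^\circ-\hat w_k^\dagger$. Then $e_k^\circ=v_k+e_k^\dagger$ and $e^\circ_{k+1}=(I+L)v_k+e_k^\dagger$. The error $e_k^\dagger$ is orthogonal to all square-integrable $\mathcal F_k$-measurable vectors, so Pythagoras' theorem gives
$$\mathrm{MSE}_k^\circ=\mathbb E\{|v_k|^2\}+\mathrm{MSE}_k^\dagger,\qquad \mathrm{MSE}^\circ_{k+1}\le\rho^2\,\mathbb E\{|v_k|^2\}+\mathrm{MSE}_k^\dagger. \tag{24}$$
This proves (16). Iterating it and using (15),
$$\mathrm{MSE}_k^\circ\le\rho^{2k}\,\mathrm{Tr}\{\Sigma_w\}+c\,(1-\rho^2)\sum_{i=0}^{k-1}\frac{\rho^{2i}}{k-i}.$$
Now (17) follows from $1/(k-i)\le(i+1)/k$ and $\sum_{i\ge0}(i+1)\rho^{2i}=(1-\rho^2)^{-2}$. ■

**Proof of Proposition 3**

Since $u_k^\circ=Lv_k$ and $\|L\|<1$, (24) gives $\mathbb E\{|u_k^\circ|^2\}\le\mathrm{MSE}_k^\circ$. The expected cost of stage $k$ is thus at most $(\|\overline Q\|+\gamma)\,\mathrm{MSE}_k^\circ$, which tends to $0$ by (17). Hence $J^\infty_\gamma(u^\circ)=0$. This is the minimum, because $J_\gamma^\infty$ is nonnegative. ■
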